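# Online Multi-Item Fulfillment with Initial Inventory Placement: Constant Regret with a Polynomial Constant

Claude

*Autonomous unpublished manuscript*

We study a retailer that places several items in a network of warehouses and then fulfills multi-item orders online. Regret independent of the time horizon is known to be achievable, but the constant can be exponential in the size of the network. We prove that optimal placement, paired with a new damped score-based policy, gives a constant that is polynomial in the network size, the inverse of the smallest arrival probability, and the inverse sharpness of one linear program. No nondegeneracy is assumed. The inverse sharpness is itself polynomial, with high probability, in *every* network once costs and stock budgets are slightly perturbed. We also obtain a worst-case polynomial bound for a standard model with integer package rates and arbitrary ties. Some condition is necessary: with only two items, every policy can have exponential regret under every placement.

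## 1. Introduction

Online orders often contain several items, and a retailer pays for each package that it ships. The cost of an order therefore depends on whether its items are still available in a common warehouse. This ties together two decisions: where to place the inventory before the season, and how to fulfill each order as it arrives.

Arlotto et al. (2024) evaluate both decisions through the *minimum-inventory regret*, which compares a policy at its best placement with the offline solution at its own best placement. For a single item, they show that probabilistic fulfillment can lose order $\sqrt T$ over $T$ periods. In contrast, score-based fulfillment loses an amount that is independent of $T$ and polynomial in the size of the network. They stress the second property, because an exponential constant gives no useful guarantee at realistic horizons. Their proof uses the network flow structure of the single-item problem.

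Multi-item orders destroy this structure, and neither of the two standard approaches to constant regret replaces it. The first needs the fluid problem to stay away from degeneracy, while optimizing the placement tends to push it there. The second needs a Lipschitz constant for the solutions of a linear program, and this constant can be exponential even with two items.

We show that polynomial constant regret holds well beyond network flows. Our findings are as follows.

1. A damped score-based policy has minimum-inventory regret that is independent of $T$ and linear in $1/g$, with all other factors polynomial. Here $g$ is the sharpness of the linear program that chooses placement and fulfillment together. The exponential Lipschitz constant enters only through its logarithm (Theorem 3.1).
2. For every network and every collection of baskets, $1/g$ is polynomial with high probability when costs and budgets are randomly perturbed. The placement is still optimized, so it may remain degenerate. We also give worst-case conditions for polynomial regret, one of which allows arbitrary ties (Theorems 3.2 and 3.3).
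3. With two items, the minimum-inventory regret of every policy can be exponential, and the linear dependence on $1/g$ cannot be improved. Moreover, an instance with constant $g$ can have exponential regret at a poorly chosen placement (Theorem 3.4).

The intuition for the policy is as follows. Under optimal placement, the offline solutions for all typical demands lie within order $\sqrt T$ of each other, although they may move abruptly inside that range. Late in the horizon, an online policy cannot follow such moves. Our policy therefore exaggerates the latest forecast error, solves the offline problem at the exaggerated forecast, and takes only a small step toward that solution. The exaggeration is cheap because it is added to a forecast whose variance is already of order $T$.

### 1.1. Literature Review

Jasin and Kumar (2012) obtain constant regret in network revenue management under nondegeneracy, and Gupta (2024) and He et al. (2025) give bounds in terms of a general position gap. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) remove nondegeneracy. Li and Zhang (2026) do so without solving linear programs, in a model that includes multi-item fulfillment, and note that their constant can be exponential. We borrow the highest-score rule from Vera and Banerjee (2021) and geometric re-solving times from Jasin and Kumar (2012). Li et al. (2026) use a Gaussian approximation to build a benchmark under customer choice. We use one to bound the cost of extrapolation.

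Zhang (2026) constructs revenue management problems in which every policy has regret exponential in the number of resources, even when the fluid optimum is unique and nondegenerate. The exponential phenomenon is thus due to that work. Theorem 3.4 adds that it occurs with two items and survives optimal placement.

Multi-item fulfillment has mostly been studied through competitive ratios (Jasin and Sinha, 2015; Ma, 2023), and our description by fulfillment options follows Amil et al. (2023). For a single item, Epstein and Ma (2024) give approximation guarantees for placement, while Asadpour et al. (2020) and Xu et al. (2020) bound lost sales in flexibility networks. The closest work is Arlotto et al. (2024). We know of no earlier polynomial, horizon-independent bound on minimum-inventory regret with multi-item orders.

Smoothed analysis was introduced by Spielman and Teng (2004), and we use the bounded-density model of Beier and Vöcking (2006). Dunagan et al. (2011) bound condition numbers when the constraint matrix is also perturbed. Our matrix must stay fixed, as it does in the simplex analyses of Kelner and Spielman (2006) and Bach et al. (2025).

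## 2. Joint Inventory Placement and Online Multi-Item Fulfillment Model

There are $I$ warehouses and $K$ items. A *resource* is an item-warehouse pair, so there are $m=IK$ resources. An *order type* $j\in[J]$ specifies a region and a basket of at most $q$ distinct items. One order arrives in each of $T$ periods. The types are independent, and type $j$ has known probability $\lambda_j\ge\lambda_{\min}>0$. The vector $Z$ counts the orders of each type over the horizon.

Each type has its own finite list of *options*, and there are $N$ options in total. Option $a$ costs $c_a\in[0,c_{\max}]$ and consumes a vector $A_a\in\{0,1\}^m$ with at most $q$ ones. Every list contains a lost sale, which consumes nothing. We let $A$ be the matrix with columns $A_a$, and we set $R_{ja}=1$ if option $a$ belongs to type $j$ and $R_{ja}=0$ otherwise. A policy assigns each order to an option that is in stock, without seeing future orders.

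The initial inventory is chosen from
$$U=\{\kappa\in\mathbb Z_+^m: M\kappa\le\theta T\},$$
where $\theta\in\mathbb R^p_+$ and $M\in\{0,1\}^{p\times m}$ has no zero column. We speak of *item budgets* when $p=K$ and row $k$ of $M$ adds up the stock of item $k$. Additional rows can limit warehouse space. When $M$ is the identity, we recover resource allocation with exogenous capacities.

### 2.1. Deterministic Fulfillment Problem

For an inventory $\kappa\ge0$ and a demand $z\ge0$, let
$$F(\kappa,z)=\min\{c\cdot x:\ Ax\le\kappa,\ Rx=z,\ x\ge0\}.\tag{1}$$
The offline cost is $F(\kappa,Z)$. When $\kappa$ is fixed, $x^*(z)$ denotes the lexicographically smallest optimal solution of (1). We also write $G(z)=F(\kappa,z^+)$ for all $z\in\mathbb R^J$, where $z^+$ is the positive part.

The value $F(\kappa,\cdot)$ is convex and nondecreasing, and extra demand can always be lost. Hence $G$ is convex and
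$$G(z')-G(z)\le c_{\max}\|(z'-z)^+\|_1 .\tag{2}$$

### 2.2. Minimum-Inventory Regret and Sharpness

Let $c^\pi(\kappa)$ be the total cost of policy $\pi$, and let $\kappa^{\rm off}$ minimize $\mathbb E[F(\kappa,Z)]$ over $U$. The next definition is from Arlotto et al. (2024).

**Definition 2.1.** The *fixed-inventory regret* of $\pi$ at $\kappa$ is $\mathbb E[c^\pi(\kappa)]-\mathbb E[F(\kappa,Z)]$. The *minimum-inventory regret* of $\pi$ is $\min_{\kappa\in U}\mathbb E[c^\pi(\kappa)]-\mathbb E[F(\kappa^{\rm off},Z)]$.

With $W=MA$, the fluid version of the joint problem is the *placement program*
$$\bar v=\min\{c\cdot x:\ Wx\le\theta,\ Rx=\lambda,\ x\ge0\}.\tag{3}$$
It does not depend on $T$. Under item budgets it has only $K$ inventory constraints, however large the network is. Let $\bar x$ be an optimal solution.

**Definition 2.2.** The *sharpness* $g$ is the largest number in $[0,c_{\max}]$ such that $c\cdot x-\bar v\ge g\|x-\bar x\|_1$ for every $x$ feasible for (3).

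This is the usual notion of a sharp minimum (Burke and Ferris, 1993), and $g>0$ exactly when $\bar x$ is unique. It requires neither positive basic variables nor unique dual prices.

## 3. The Damped Score-Based Policy and Its Guarantees

In this section, we introduce the policy and state our main results.

### 3.1. Damped Score-Based Fulfillment Policy (DSF)

The policy has one input $H\ge1$, from which we set
$$L=2m\lceil\log_2(2q)\rceil,\qquad d=(m+1)(L+1),\qquad \eta=\frac{\lambda_{\min}}{8d},$$
$$r=8\sqrt{J+L+\ln(H/\eta)},\qquad \beta=\frac{6Hr}{\eta},\qquad \tau=\lceil16\beta^2\rceil,\qquad t^*=2^L\tau .$$
Throughout, $t$ is the number of periods that *remain*. The forecast $z_t$ of total demand is the vector of orders observed so far plus $\lambda t$.

The policy keeps a *plan* $x_t$ for the entire horizon, starting from $x_T=x^*(\lambda T)$. It updates the plan at the times $t\in\{\tau,2\tau,4\tau,\dots\}$ with $t<T$. For an update time $t$, we write $t'=\min\{2t,T\}$ for the previous planning time and $\Delta_t=z_t-z_{t'}$ for the forecast error. Every linear program is solved with the *initial* inventory $\kappa$.

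1. At an update time $t$, let $\alpha_t=1$ if $t\ge t^*$, and let $\alpha_t=\min\{1,t/(\beta\sqrt T)\}$ otherwise. Set
$$\hat z_t=z_{t'}+\Delta_t/\alpha_t,\qquad x_t=(1-\alpha_t)x_{t'}+\alpha_t\,x^*(\hat z_t^+).\tag{4}$$
2. Keep a counter $u_a$ for each option, initially zero. The *score* of $a$ is its coordinate in the current plan minus $u_a$. When an order arrives, find an option of its type with the highest score. If that score is at least one and the option is in stock, use it and increase its counter. Otherwise, lose the order and change no counter. We call the latter a *forced loss*.

**Theorem 3.1.** *Suppose that $g>0$, and let $H=3c_{\max}/g$. For every $T$, the minimum-inventory regret of DSF is at most*
$$\mathbb E[c^{\rm DSF}(\kappa^{\rm off})]-\mathbb E[F(\kappa^{\rm off},Z)]\le4c_{\max}L\beta\sqrt J=\tilde O\!\left(\frac{c_{\max}^2}{g}\cdot\frac{m^3\sqrt{J(J+m)}}{\lambda_{\min}}\right).$$

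Here $\tilde O$ hides logarithmic factors in $q$, $m$, $c_{\max}/g$, and $1/\lambda_{\min}$, and no factor that depends on $T$.

### 3.2. Instances with Polynomial Regret

The next theorem bounds the sharpness. Its first part makes no assumption on the network or the baskets.

**Theorem 3.2.**

*(a) Fix any $A$, $R$, $M$, and $\lambda$. Suppose that the numbers $c_a/c_{\max}\in[0,1]$ and $\theta_b>0$ are independent random variables with densities at most $\phi$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$c_{\max}/g\le16\,p^2(qN\phi)^3/\delta^2 .$$

*(b) Suppose that assigning every type to its cheapest option is feasible for (3), and that every other option of the type costs at least $g_0\in(0,c_{\max}]$ more. Then $g\ge g_0/2$.*

*(c) Under item budgets, suppose that the costs and $c_{\max}\ge1$ are integers and that (3) has a unique optimum. Then $1/g\le2(K+1)(2q)^K$.*

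On the event in part (a), one polynomial bounds the regret at all horizons simultaneously. Under item budgets, the feasibility condition in part (b) holds whenever the stock of each item covers its mean demand. Part (c) allows any stock level, and its bound does not depend on $I$ or $J$.

Carriers often price by zone, which creates ties and can make $g=0$. Ties are harmless in the following model.

**Theorem 3.3.** *Consider item budgets that cover the mean demand of each item. Suppose that:*

- *an order is either lost or shipped in full, with any assignment of its items to warehouses;*
- *each warehouse used charges a positive integer rate that depends on the warehouse and the region;*
- *a lost sale costs an integer larger than the smallest rate of the region;*
- *each region orders each item alone with positive probability.*

*Then DSF, run on a suitable subset of the options, has minimum-inventory regret bounded by a fixed polynomial in $m$, $J$, $c_{\max}$, and $1/\lambda_{\min}$, for every $T$.*

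### 3.3. Limits on Every Policy

**Theorem 3.4.** *For every $n\ge11$, there is a family of two-item instances, indexed by $\varepsilon\in[0,1/6]$, with item budgets, $I=3n+2$ warehouses, $J=2I$ equally likely types, and $c_{\max}=5$. For every multiple $T$ of $2J$ with $T\ge T_0:=10^6J^34^n$, the following hold.*

*(a) If $\varepsilon=0$, the costs are integers and every policy has minimum-inventory regret at least $2^{n-9}-1$.*

*(b) If $\varepsilon=1/6$, then $g\ge1/60$, but at some $\kappa^\circ\in U$ every policy has fixed-inventory regret at least $2^{n-9}-1$.*

*(c) For a suitable $\varepsilon$, we have $1/g=O(J^32^n)$, and every policy has minimum-inventory regret at least $2^{n-10}-1$ at $T=T_0$.*

Part (a) rules out an unconditional extension of the single-item bound. Part (b) shows that Theorem 3.1 depends on optimizing the placement. Part (c) shows that no smaller power of $1/g$ is possible if the other factors are to remain polynomial.

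## 4. Regret Analysis

Sections 4.1 to 4.4 prove the four theorems in order. Three standard tools are proved in the appendix: a tail bound (Lemma A.1), a Gaussian coupling (Lemma A.2), and a sensitivity bound (Lemma A.3).

### 4.1. Minimum-Inventory Regret Analysis of DSF

Let $w(z)=m+\sqrt{JT}+\|z-\lambda T\|_1$. We call a placement *$H$-stable* if there is a vector $x^\circ$ such that
$$\|x^*(z)-x^\circ\|_\infty\le H\,w(z)\qquad\text{for all }z\ge0.\tag{5}$$
This is much weaker than a Lipschitz bound, since it lets $x^*$ move by order $H\sqrt T$ when a single order changes.

**Lemma 4.1.** *The offline placement satisfies*
$$F(\kappa^{\rm off},\lambda T)\le T\bar v+c_{\max}(m+\sqrt{JT}).\tag{6}$$
*If $g>0$, it is $(3c_{\max}/g)$-stable.*

*Proof.* Let $\bar\kappa=\lfloor TA\bar x\rfloor\in U$. The vector $T\bar x$ becomes feasible for $\bar\kappa$ after less than one unit of demand per resource is lost, so $F(\bar\kappa,\lambda T)\le T\bar v+mc_{\max}$. By Jensen's inequality, optimality, (2), and Lemma A.1,
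$$F(\kappa^{\rm off},\lambda T)\le\mathbb E[F(\kappa^{\rm off},Z)]\le\mathbb E[F(\bar\kappa,Z)]\le F(\bar\kappa,\lambda T)+c_{\max}\sqrt{JT}.$$
This proves (6).

Now fix $z\ge0$ and let $\zeta=\|z-\lambda T\|_1$. Starting from $x^*(z)$, remove mass from the types with $z_j>\lambda_jT$ and add lost sales to the others, until the demand is $\lambda T$. The resulting vector $x$ is at $\ell_1$ distance $\zeta$ from $x^*(z)$, and $x/T$ is feasible for (3). By (2) and (6), we have $c\cdot x\le T\bar v+c_{\max}(m+\sqrt{JT}+2\zeta)$. Sharpness then gives
$$\|x^*(z)-T\bar x\|_1\le\zeta+\frac{c_{\max}}g\,(m+\sqrt{JT}+2\zeta)\le\frac{3c_{\max}}g\,w(z).$$
Q.E.D.

Theorem 3.1 follows from Lemma 4.1 and the next proposition.

**Proposition 4.2.** *At an $H$-stable placement, DSF with input $H$ has fixed-inventory regret at most $4c_{\max}L\beta\sqrt J$.*

We first show that the plans are nearly optimal, and then that the policy can follow them. Three properties of the plans hold on every sample path. Since $z_t=(1-\alpha_t)z_{t'}+\alpha_t\hat z_t$, induction in (4) gives
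$$Ax_t\le\kappa,\qquad Rx_t\ge z_t.\tag{7}$$
In addition, at most $L$ update times lie below $t^*$, so each plan is a convex combination of at most $L+1$ values of $x^*$. By Lemma A.3, it has at most $d$ positive coordinates per type.

**Lemma 4.3.** *There is a random variable $\Psi\ge0$ such that $c\cdot x_t\le G(z_t)+\Psi$ at every planning time, and*
$$\mathbb E[\Psi]\le c_{\max}L(\beta\sqrt J+9J).$$

*Proof.* For each update time, let
$$\psi_t=(1-\alpha_t)G(z_{t'})+\alpha_tG(\hat z_t)-G(z_t).$$
Convexity gives $\psi_t\ge0$, and $\psi_t=0$ when $\alpha_t=1$. The excess $e_t=c\cdot x_t-G(z_t)$ satisfies $e_T=0$ and $e_t=(1-\alpha_t)e_{t'}+\psi_t$. Hence $e_t\le\Psi:=\sum_s\psi_s$.

Consider one of the at most $L$ times with $\alpha:=\alpha_t<1$. Because $T>\tau\ge16\beta^2$, we have $t<\beta\sqrt T\le T/4$. Thus $t'=2t$ and $n:=T-t'\ge T/2$. The vectors $z_{t'}-\lambda T$ and $\Delta_t$ are independent centered multinomials with $n$ and $t$ trials. Jensen's inequality gives $\mathbb E[G(z_t)]\ge\mathbb E[G(z_{t'})]$, so
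$$\mathbb E[\psi_t]\le\alpha\big(\mathbb E[G(\hat z_t)]-\mathbb E[G(z_{t'})]\big).$$

Let $\xi$ be the Gaussian vector of Lemma A.2, and set $f(\sigma)=\mathbb E[G(\lambda T+\sigma\xi)]$. By (2), the function $f$ is Lipschitz with constant $c_{\max}\sqrt J$. Coupling the two multinomials with independent copies of $\xi$ gives
$$\mathbb E[G(z_{t'})]\ge f(\sqrt n)-3c_{\max}J,$$
$$\mathbb E[G(\hat z_t)]\le f\big(\sqrt{n+t/\alpha^2}\big)+3c_{\max}J(1+1/\alpha).$$
Since $\sqrt{n+t/\alpha^2}-\sqrt n\le t/(2\alpha^2\sqrt n)$ and $t/\alpha=\beta\sqrt T$, we conclude that
$$\mathbb E[\psi_t]\le c_{\max}\Big(\frac{t\sqrt J}{2\alpha\sqrt n}+9J\Big)\le c_{\max}(\beta\sqrt J+9J).$$
Q.E.D.

We call an update time $t$ *good* in either of the following cases:

- $t\ge t^*$ and $\|\Delta_t\|_1\le rt/\sqrt{t^*}$;
- $t<t^*$, $\|\Delta_t\|_1\le r\sqrt t$, and $\|z_{t'}-\lambda T\|_1\le r\sqrt T$.

Otherwise it is *bad*. Because $r\le\eta\sqrt\tau$, every good time has $\|\Delta_t\|_1\le\eta t$. For the same reason, $\eta t\ge1$ at every update time.

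**Lemma 4.4.** *Suppose that the placement is $H$-stable, and that $t$ and all earlier update times are good. Then no forced loss occurs before the update at $t$. Immediately after that update, every option with $u_a>0$ has score at least $\eta t$. In particular, $u\le x_t$.*

*Proof.* We first show that
$$\|x_t-x_{t'}\|_\infty\le\eta t.\tag{8}$$
If $t\ge t^*$, the two plans are $x^*(z_t)$ and $x^*(z_{t'})$. Since $(2q)^m\le2^{L/2}$, Lemma A.3 bounds their distance by $2^{L/2}rt/\sqrt{t^*}=rt/\sqrt\tau\le\eta t$.

Suppose that $t<t^*$. Every good time $s<t^*$ satisfies $s\ge\beta^2$, and so
$$\|\Delta_s\|_1/\alpha_s\le r\sqrt s\,\max\{1,\beta\sqrt T/s\}\le r\sqrt T .$$
Hence $\|\hat z_s^+-\lambda T\|_1\le2r\sqrt T$. The forecast $z_{\min\{t^*,T\}}$ obeys the same bound, because the first update time below $t^*$ is good. Thus $x_{t'}$ and $x^*(\hat z_t^+)$ are convex combinations of solutions at demands within $2r\sqrt T$ of $\lambda T$.

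We also have $m+\sqrt{JT}\le r\sqrt T$, since $r\ge2\sqrt J$ and $T\ge r^2\ge2m$. By (5), both vectors lie within $3Hr\sqrt T$ of $x^\circ$. The left side of (8) is therefore at most $6\alpha_tHr\sqrt T\le\eta t$.

We now prove the lemma by induction, noting that its conclusion holds trivially at time $T$. Assume that it holds at $t'$. By (7), at any moment between $t'$ and $t$ the scores of type $j$ add up to at least
$$z_{t',j}-(z_{t,j}-\lambda_jt)=\lambda_jt-\Delta_{t,j}\ge\lambda_{\min}t/2 .$$
At most $d$ of these scores are positive, so the highest is at least $4\eta t$. Using that option keeps $u\le x_{t'}$, so the option is in stock by (7), and its score stays at least $2\eta t$.

An option that was last used before $t'$ has score at least $\eta t'=2\eta t$ by the induction hypothesis. There is no such option when $t'=T$. Finally, by (8), the update lowers each score by at most $\eta t$. Q.E.D.

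*Proof of Proposition 4.2.* Suppose first that all update times are good, and let $s=\min\{\tau,T\}$ be the last planning time. By Lemma 4.4, we have $u\le x_s$ at that time, and the policy preserves this inequality until the end.

A forced loss of type $j$ then requires all scores of that type to be below one, so that they sum to less than $d$. By (7), type $j$ has at most $(Z_j-z_{s,j})^++d$ forced losses. All other orders together cost at most $c\cdot x_s$. Lemma 4.3 and (2) give
$$c^{\rm DSF}(\kappa)-G(Z)\le\Psi+c_{\max}(\|Z-z_s\|_1+Jd).$$

Suppose instead that $t$ is the earliest bad time. By Lemma 4.4, the cost incurred before $t'$ is at most $c\cdot x_{t'}\le G(z_{t'})+\Psi$. The remaining orders cost at most $c_{\max}t'$, and $G(z_{t'})\le G(Z)+c_{\max}t'$. Hence $c^{\rm DSF}(\kappa)-G(Z)\le\Psi+4c_{\max}t$.

By Lemma A.1,
$$\sum_tt\,\mathbb P(t\text{ is bad})\le2t^*e^{-r^2/8}+\sum_{i\ge0}2^it^*e^{-2^ir^2/8}\le4t^*e^{-r^2/8}\le4 .$$
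The last step uses $t^*\le612\cdot2^L(Hr/\eta)^2$, $r^2e^{-r^2/16}\le6$, and $e^{-r^2/16}=e^{-4J-4L}(\eta/H)^4$.

Combining the two cases, the regret is at most
$$c_{\max}\big[L(\beta\sqrt J+9J)+\sqrt{J\tau}+Jd+16\big].$$
Since $\beta\sqrt J\ge384Jd$, $\sqrt\tau\le5\beta$, and $L\ge2$, this is at most $4c_{\max}L\beta\sqrt J$. This proves the proposition and Theorem 3.1. Q.E.D.

### 4.2. Sharpness of the Placement Program

Write the constraints of (3) as $Wx+s=\theta$ and $Rx=\lambda$. Every basis contains an option of each type.

For a given basis, let $\Gamma_{ab}=\partial x_a/\partial\theta_b$ be the derivative of its basic solution, which is zero when $a$ is nonbasic. The reduced cost of slack $b$ is $y_b=-\sum_ac_a\Gamma_{ab}$. The reduced cost of an option $a$ of type $j$ is $\varrho_a=c_a+y\cdot W_a-\mu_j$, where $\mu_j$ is the dual variable of the demand constraint.

**Lemma 4.5.** *If an optimal basis has all nonbasic reduced costs at least $\varepsilon\in(0,c_{\max}]$, then*
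$$g\ge\frac{\varepsilon}{2+q\sum_{a,b}|\Gamma_{ab}|}.$$

*Proof.* Let $(x,s)$ be feasible and let $\nu$ be the sum of its nonbasic variables, so that $c\cdot x-\bar v\ge\varepsilon\nu$. Move the mass of each nonbasic option to a basic option of the same type, and set the nonbasic slacks to zero. This moves $x$ by at most $2\nu$ in $\ell_1$.

The entries of $W$ lie in $[0,q]$, so the result is the basic solution for budgets that differ from $\theta$ by at most $q\nu$ in each coordinate. Its $\ell_1$ distance from $\bar x$ is thus at most $q\nu\sum_{a,b}|\Gamma_{ab}|$. Q.E.D.

We turn to the random model of Theorem 3.2(a). For any basis, each basic variable is an affine function of $\theta$. It is not identically zero, as one sees by taking $\theta=Wx+s$ for a vector that is positive exactly on the basis and has $Rx=\lambda$.

Each nonbasic reduced cost is a nonzero linear function of $c$. For an option this is immediate. For a nonbasic slack $b$ it follows from
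$$\textstyle\sum_aW_{ba}\Gamma_{ab}=1.\tag{9}$$
Almost surely, then, the optimal basis is unique, and its basic variables and nonbasic reduced costs are all positive. From now on, $\Gamma$, $y$, and $\varrho$ refer to this basis.

We also have $y_b\le c_{\max}$. Indeed, if $y_b>0$, some basic option $a$ has $W_{ba}\ge1$. If $j$ is its type, then $y_b\le\mu_j$, and $\mu_j$ is at most the lost-sale cost.

There may be exponentially many ill-conditioned bases, so a union bound is of no use. The next lemma controls all of them with one area computation.

**Lemma 4.6.** *For every option $a$, budget $b$, and $\varepsilon>0$,*
$$\mathbb E\big[\Gamma_{ab}^2\,\mathbf 1\{y_b\le\varepsilon\}\big]\le\phi^2\varepsilon/c_{\max}.$$

*Proof.* Condition on all data except $(c_a,\theta_b)$. Up to a null set, the range of this pair splits into cells, each of which is the set where one basis is strictly primal and dual feasible.

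Consider the map $(c_a,\theta_b)\mapsto(y_b,x_a)$. On a cell, $y_b$ depends only on $c_a$, with slope $-\Gamma_{ab}$, and $x_a$ depends only on $\theta_b$, with slope $\Gamma_{ab}$. The map therefore multiplies area by $\Gamma_{ab}^2$.

We claim that different cells have disjoint images. For two points, one of them marked by primes, the primal constraints and the formula for $\varrho$ give
$$(x-x')\cdot(\varrho-\varrho')+(s-s')\cdot(y-y')=(c_a-c_a')(x_a-x_a')+(\theta_b-\theta_b')(y_b-y_b').$$
If the images agree, the right side vanishes. By complementary slackness, the left side equals
$$-(x\cdot\varrho'+s\cdot y')-(x'\cdot\varrho+s'\cdot y).$$
Both parentheses are nonnegative, so both vanish. Thus no variable is basic at one point and nonbasic at the other, which proves the claim.

The points with $y_b\le\varepsilon$ are mapped into $[0,\varepsilon]\times[0,1]$. Hence
$$\iint\Gamma_{ab}^2\,\mathbf 1\{y_b\le\varepsilon\}\,dc_a\,d\theta_b\le\varepsilon.$$
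The lemma follows because the density of $(c_a,\theta_b)$ is at most $\phi^2/c_{\max}$. Q.E.D.

*Proof of Theorem 3.2.* (a) Note that $\phi\ge1$. Taking $\varepsilon=c_{\max}$ in Lemma 4.6 gives $\mathbb E|\Gamma_{ab}|\le\phi$. By Markov's inequality, $\sum_{a,b}|\Gamma_{ab}|\le2Np\phi/\delta$ except with probability $\delta/2$.

Now let $\varepsilon=\delta c_{\max}/(4pq^2N^2\phi^2)$, and fix all data except $c_a$. Raising the cost of a nonbasic option does not change the optimal basis. So whenever $a$ is nonbasic, $\varrho_a$ equals $c_a$ minus one fixed number. It follows that some nonbasic option has $\varrho_a\le\varepsilon$ with probability at most $N\phi\varepsilon/c_{\max}\le\delta/4$.

If slack $b$ is nonbasic, then (9) and the Cauchy–Schwarz inequality give $\sum_a\Gamma_{ab}^2\ge1/(q^2N)$. By Lemma 4.6, some nonbasic slack has $y_b\le\varepsilon$ with probability at most $pq^2N^2\phi^2\varepsilon/c_{\max}=\delta/4$. Outside these three events, Lemma 4.5 gives the stated bound.

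(b) If $x$ puts mass $\nu$ on options that are not the cheapest, then $c\cdot x-\bar v\ge g_0\nu$ and $\|x-\bar x\|_1=2\nu$.

(c) For feasible $(x,s)$, decompose $(x-\bar x,s-\bar s)$ into sign-consistent elementary vectors, as described in the appendix. The matrix $W$ has $K$ rows and column sums at most $q$. By the minor bound in Lemma A.3, each summand is a positive multiple of an integer vector $h$ with entries at most $(2q)^K$ in absolute value.

Its $x$-part $h_x$ is a nonzero feasible direction at $\bar x$, so uniqueness and integrality give $c\cdot h_x\ge1$. If $h$ involves $k$ types, its support has at least $2k$ elements because $Rh_x=0$. It has at most $K+k+1$ elements by minimality. Hence the support has size at most $2K+2$, and
$$\|h_x\|_1\le2(K+1)(2q)^K\,c\cdot h_x.$$
Summing over the decomposition completes the proof. Q.E.D.

### 4.3. Package Rates with Ties

The idea is that single-item orders can carry out all the rebalancing that ties allow.

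*Proof of Theorem 3.3.* Call an option *direct* if it ships the whole basket from a warehouse with the smallest rate for the region. Direct options are the cheapest of their type, and every other option costs at least one more. The *reduced instance* deletes all but one direct option of each multi-item type. We run DSF on this instance, at its own offline placement.

Let $\bar x$ assign each multi-item type to its remaining direct option, and split each single-item type evenly among its direct options. This vector solves (3) in both instances. By (2) and (6), in either instance at its own offline placement, an optimal solution for demand $z$ satisfies
$$\text{total mass on indirect options}\le2c_{\max}w(z).\tag{10}$$

*Stability.* In the reduced instance, separate the direct single-item coordinates of $x^*(z)$ from the rest. By (10), the rest lies within $5c_{\max}w(z)$ of the corresponding part of $T\bar x$ in $\ell_1$.

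Given the rest, the direct single-item coordinates form the lexicographic optimum of a transportation problem, whose matrix is totally unimodular. The right-hand sides of this problem for $z$ and for $\lambda T$ differ by at most $21qc_{\max}w(z)$ in $\ell_1$. Lemma A.3 with $\chi=1$ gives (5) with $x^\circ=x^*(\lambda T)$ and $H=21qc_{\max}$. Proposition 4.2 therefore bounds the regret against the benchmark of the reduced instance.

*Comparison of the benchmarks.* Let $\kappa$ be the offline placement of the original instance. Join each region to its smallest-rate warehouses. A *pool* consists of one item at the warehouses of one connected component of this graph. All direct options of a type use the same amount from each pool.

Starting from $\lfloor TA\bar x\rfloor$, add or remove units in each pool until its total agrees with $\kappa$. This gives $\kappa'\in U$. By (10) at $z=\lambda T$,
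$$\|(TA\bar x-\kappa')^+\|_1\le m+2qc_{\max}w(\lambda T).$$

Take an optimal solution for $(\kappa,z)$ in the original instance. Keep its indirect coordinates, and redistribute the direct mass of each type in the proportions of $\bar x$. The new vector has the same cost and pool usage, and it lies within $5c_{\max}w(z)$ of $T\bar x$ in $\ell_1$. Its consumption thus exceeds $\kappa'$ by at most $8qc_{\max}w(z)$ in total.

No pool is overdrawn. We can therefore move this excess to resources with spare stock, at no cost, by shifting direct single-item orders along simple paths of the graph. Each coordinate changes by at most the total excess. All coordinates stay nonnegative if $w(z)\le T/Q$, where $Q=13qc_{\max}I/\lambda_{\min}$.

Hence the two benchmarks differ by at most $c_{\max}T\,\mathbb P(w(Z)>T/Q)$. If $T\ge16Q^2(m+J)$, Lemma A.1 bounds this probability by $e^{-T/(32Q^2)}$. For smaller $T$ we bound it by one. In both cases the difference is at most $16c_{\max}Q^2(m+J)$. Q.E.D.

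### 4.4. Lower Bounds with Two Items

We build a network in which the cheap options conserve a weighted sum of the inventories. Demand noise in this sum has weight up to $2^n$, while the only cheap correction has weight one.

**Example 4.7.** The warehouses are $O$, $X_0$, and $Y_k,V_k,X_{k+1}$ for $0\le k<n$. Each warehouse owns two order types, and each type has its own region, a basket, and a *backup*. The last column below gives a weight to each resource, for use in the proof.

| Owner | First type: basket, backup | Second type: basket, backup | Weights of items 1, 2 |
|---|---|---|---|
| $O$ | $\{1\}$, lost sale | $\{2\}$, lost sale | $0,\ 0$ |
| $X_0$ | $\{1\}$, $O$ | $\{2\}$, $O$ | $1,\ 0$ |
| $Y_k$ | $\{1\}$, $O$ | $\{1,2\}$, $X_k$ | $0,\ 2^k$ |
| $V_k$ | $\{1\}$, $X_k$ | $\{2\}$, $Y_k$ | $2^k,\ 2^k$ |
| $X_{k+1}$ | $\{1,2\}$, $V_k$ | $\{2\}$, $O$ | $2^{k+1},\ 0$ |

An order is either lost or shipped in full, possibly in two packages. A package costs $1$ from the owner or the backup warehouse, and $2$ from any other warehouse. Each unit shipped from warehouse $i$ also costs $\varepsilon h_i$, where $h_i$ equals $0,1,2,3$ at the warehouses labeled $O,X,Y,V$, respectively. A lost sale costs $2$ for the types of $O$ and $4$ for the others.

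The two *regular* options of a type are to ship the whole basket from the owner and to use the backup. Let $\kappa^\circ$ be the inventory consumed when every regular option is used $T/(2J)$ times, and let $\theta T=M\kappa^\circ$.

*Proof of Theorem 3.4.* Value each unit at warehouse $i$ at $1-\varepsilon h_i\in[1/2,1]$, and let $q_j$ be the basket size of type $j$. The cost of an option plus the value it consumes equals $1+q_j$ if the option is regular. It is at least $2+q_j$ otherwise.

Let $\Phi$ be $\sum_j(1+q_j)Z_j$ minus the value of $\kappa^\circ$. For a given policy, let $\Omega$ be the number of leftover units plus the number of irregular decisions. If $\kappa=\kappa^\circ$, or if $\varepsilon=0$ and $\kappa\in U$, the value of $\kappa$ is at most that of $\kappa^\circ$. In these cases,
$$c^\pi(\kappa)\ge\Phi+\Omega/2.\tag{11}$$

*The offline cost.* A *shift* moves one order between its two regular options. We count the shifts needed to change the use of one resource by one unit, in either direction, while leaving the use of all others unchanged.

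One shift suffices at $O$. Two suffice for item 1 at $X_0$ or $Y_k$, and for item 2 at any $X_k$. Suppose that $s_k$ shifts suffice for item 1 at $X_k$. Reading down the table, we then need at most:

- $s_k+5$ shifts for item 2 at $Y_k$;
- $s_k+1$ and $s_k+6$ shifts for items 1 and 2 at $V_k$;
- $2s_k+10$ shifts for item 1 at $X_{k+1}$.

Hence $12\cdot2^n$ shifts suffice for any resource.

Let $\zeta=\|Z-\lambda T\|_1$. Assign $T/(2J)$ orders of each type to the backup and the rest to the owner. The consumption differs from $\kappa^\circ$ by at most $2\zeta$ units, so at most $24\cdot2^n\zeta$ shifts make it equal to $\kappa^\circ$. If $25\cdot2^n\zeta\le T/(2J)$, all counts stay nonnegative, and we obtain an integer solution of cost $\Phi$. In every case, $F(\kappa^\circ,Z)\le5T$ and $\Phi\ge0$. By Lemma A.1, for $T\ge T_0$,
$$\mathbb E[F(\kappa^\circ,Z)]\le\mathbb E[\Phi]+5T\exp\Big(-\frac{T}{20000J^24^n}\Big)\le\mathbb E[\Phi]+1.\tag{12}$$

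*The online cost.* Call the first type of $X_0$ *special*. For every other type $j$, both regular options consume the same total weight $\omega_j\in[0,2^n]$. The regular options of the special type consume weight $0$ or $1$, and we set its $\omega_j$ to zero. No unit or option has weight above $2^{n+1}$.

Consider the last $4^{n-4}J$ periods. Let $\Xi$ be the weight of the stock on hand when they begin. Let $S$ be the sum of $\omega_j$ over their orders, and let $N_*$ count their special orders. Then
$$|\Xi-S|\le2^{n+1}\Omega+N_*,\qquad\mathbb E[N_*]=4^n/256.\tag{13}$$

Let $S'$ be an independent copy of $S$, and let $\sigma^2$ be the variance of $S-S'$. One type has $\omega_j=2^n$, and $2n+4\ge J/3$ types have $\omega_j=0$. Hence $\sigma^2\ge\frac23\,4^{2n-4}\ge4^n$.

The difference $S-S'$ is a sum of independent symmetric terms bounded by $2^n$, so its fourth moment is at most $3\sigma^4+4^n\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|S-S'|\ge\sigma/2$. Since $\Xi$ is independent of $S$,
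$$\mathbb E|\Xi-S|\ge\sigma/4\ge4^n/80.$$
By (13), $\mathbb E[\Omega]\ge2^{n-8}$. Together with (11) and (12), this proves the regret bounds in (a) and (b).

*Sharpness.* Let $\varepsilon>0$. Form a basis of (3) from both regular options of each type of $O$, and the regular option with the smaller $h_i$ for every other type. It is feasible, with $y=(1,1)$ and $\sum_{a,b}|\Gamma_{ab}|=4$. The other regular options have reduced cost at least $\varepsilon$, and the irregular ones at least $1-4\varepsilon\ge\varepsilon$. Lemma 4.5 gives $g\ge\varepsilon/10$, which completes (b).

For (c), let $\varepsilon=2^{n-10}/(6T_0)$, so that $1/g=O(J^32^n)$. Compared with the instance in (a), each option becomes more expensive by an amount in $[0,6\varepsilon]$. At $T=T_0$, the minimum-inventory regret is therefore at least $2^{n-9}-1-6\varepsilon T_0=2^{n-10}-1$. Q.E.D.

## 5. Conclusion

We have asked whether constant regret remains meaningful in large networks when orders contain several items and the inventory placement is a decision. In the worst case, two items already force an exponential constant. When the placement program is sharp, however, optimal placement confines the offline solutions to a small region, and damping lets an online policy follow them at a polynomial cost. The required sharpness holds with high probability in every network after a small perturbation of costs and budgets.

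We have not optimized the polynomials or the policy parameters. Two questions remain open. The first is whether perturbing the costs alone is enough for arbitrary budgets. The second is whether the undamped score-based policy enjoys a similar guarantee.

## References

A. Amil, A. Makhdoumi, and Y. Wei. Multi-item order fulfillment revisited: LP formulation and prophet inequality. *ACM Conference on Economics and Computation*, 2023.

A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3), 2019.

A. Arlotto, I. N. Keskin, and Y. Wei. Online demand fulfillment problem with initial inventory placement: A regret analysis. Working paper, 2024.

A. Asadpour, X. Wang, and J. Zhang. Online resource allocation with limited flexibility. *Management Science*, 66(2), 2020.

E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by the book. arXiv:2510.21613, 2025.

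R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31(5), 1993.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

J. Dunagan, D. A. Spielman, and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming*, 126, 2011.

B. Epstein and W. Ma. Optimizing inventory placement for a downstream online matching problem. arXiv:2403.04598, 2024.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4), 2010.

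V. Gupta. Greedy algorithm for multiway matching with bounded regret. *Operations Research*, 72(3), 2024.

S. He, Y. Wei, J. Xu, and S. H. Yu. Online resource allocation without re-solving: The effectiveness of primal-dual policies. Working paper, 2025.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37(2), 2012.

S. Jasin and A. Sinha. An LP-based correlated rounding scheme for multi-item ecommerce order fulfillment. *Operations Research*, 63(6), 2015.

J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *ACM Symposium on Theory of Computing*, 2006.

G. Li, Z. Wang, and J. Zhang. Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836, 2026.

M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.

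W. Ma. Order-optimal correlated rounding for fulfilling multi-item e-commerce orders. *Manufacturing & Service Operations Management*, 2023.

R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3), 2021.

Z. Xu, H. Zhang, J. Zhang, and R. Q. Zhang. Online demand fulfillment under limited flexibility. *Management Science*, 66(10), 2020.

Zhang. Manuscript on exponential regret in network revenue management, 2026. Cited as described in Li and Zhang (2026, Section 3.2) and Li et al. (2026, Section 1.2).

## Appendix A: Additional Lemmas for Section 4

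**Lemma A.1.** *Let $S$ be a centered multinomial vector with probabilities $\lambda$ and at most $n$ trials. Then $\mathbb E\|S\|_1\le\sqrt{Jn}$, and*
$$\mathbb P(\|S\|_1>\rho\sqrt n)\le e^{-\rho^2/8}\qquad\text{for }\rho\ge2\sqrt J.$$

*Proof.* We have $\mathbb E\|S\|_1\le\sum_j\sqrt{n\lambda_j}\le\sqrt{Jn}$. Changing one trial changes $\|S\|_1$ by at most two. The tail bound is McDiarmid's inequality with deviation $\rho\sqrt n/2$. Q.E.D.

**Lemma A.2.** *There is a centered Gaussian vector $\xi$, whose law depends only on $\lambda$, with $\mathbb E\|\xi\|_1\le\sqrt J$ and the following property. For every $n$, it can be coupled with a multinomial vector $C$ with $n$ trials and probabilities $\lambda$ so that*
$$\mathbb E\|C-n\lambda-\sqrt n\,\xi\|_1\le3J.$$

*Proof.* Goldstein (2010) shows that a sum of independent copies of a centered variable $X$ is within Wasserstein-1 distance $\mathbb E|X|^3/\mathbb E[X^2]$ of the centered normal law with the same variance as the sum. For a centered binomial this distance is at most one, and the quantile coupling attains the distance.

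For $j<J$, let $\Lambda_j=\sum_{i\ge j}\lambda_i$, $p_j=\lambda_j/\Lambda_j$, $\sigma_j^2=p_j(1-p_j)$, and $n_j=\sum_{i\ge j}C_i$. Given $C_1,\dots,C_{j-1}$, the count $C_j$ is binomial with parameters $n_j$ and $p_j$. Revealing the counts in order gives the martingale decomposition
$$C-n\lambda=\sum_{j<J}(C_j-n_jp_j)v_j .$$
Here $v_j$ has entry $1$ at $j$, entries $-\lambda_i/\Lambda_{j+1}$ at $i>j$, and zeros elsewhere, so $\|v_j\|_1=2$.

Generate the counts from independent standard normals $\gamma_j$ by conditional quantile coupling. Then $\mathbb E|C_j-n_jp_j-\sigma_j\sqrt{n_j}\,\gamma_j|\le1$. Moreover, $n_j$ is independent of $\gamma_j$, and
$$\mathbb E\big|\sqrt{n_j}-\sqrt{n\Lambda_j}\big|\le\mathbb E|n_j-n\Lambda_j|\big/\sqrt{n\Lambda_j}\le1.$$
Since $\sigma_j\le1/2$, the vector $\xi=\sum_{j<J}\sigma_j\sqrt{\Lambda_j}\,\gamma_jv_j$ satisfies the coupling bound.

By orthogonality of martingale differences, $\xi$ has the covariance of $C/\sqrt n$. Hence $\mathbb E\|\xi\|_1\le\sum_j\sqrt{\lambda_j}\le\sqrt J$. Q.E.D.

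An *elementary vector* of an integer matrix is a nonzero kernel vector of minimal support. Every kernel vector $v$ is a sum of elementary vectors that are *sign-consistent* with it, meaning that each of their nonzero entries has the sign of the corresponding entry of $v$ (Rockafellar, 1969). By Cramer's rule, each elementary vector is a positive multiple of an integer vector whose nonzero entries are, up to sign, minors of the matrix. We count the empty minor as one.

The last lemma is a variant of the sensitivity theorem of Cook et al. (1986).

**Lemma A.3.** *Let $A$ be a nonnegative integer matrix with $m$ rows and column sums at most $q$. Let $\chi$ be the largest absolute minor of the matrix obtained by stacking $A$ and $R$. Then $\chi\le(2q)^m$.*

*Suppose that (1) is feasible for $(\kappa,z)$ and $(\kappa',z')$, with lexicographically smallest optimal solutions $x$ and $x'$. Then*
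$$\|x-x'\|_\infty\le\chi\big(\|\kappa-\kappa'\|_1+\|z-z'\|_1\big),$$
*and $x$ has at most $m+1$ positive coordinates per type.*

*Proof.* Consider a nonsingular square submatrix. For each row of $R$ that it contains, subtract one column with a one in that row from the other such columns, and expand along the row. What remains has order at most $m$ and columns of $\ell_1$ norm at most $2q$. This proves the first claim.

Let $s$ and $s'$ be the inventory slacks. The vector $(x'-x,\,s'-s,\,\kappa'-\kappa,\,z'-z)$ lies in the kernel of
$$\begin{pmatrix}A&\mathrm{Id}&-\mathrm{Id}&0\\R&0&0&-\mathrm{Id}\end{pmatrix},$$
whose minors are also at most $\chi$ in absolute value. Decompose it into sign-consistent elementary vectors.

Suppose that a summand $h$ vanishes on the last two blocks. Then $h_x\neq0$, the vector $x+h_x$ is feasible for the first program, and $x'-h_x$ is feasible for the second. The vector $(c\cdot h_x,h_x)$ is lexicographically negative or positive, which contradicts the choice of $x$ or of $x'$.

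For every summand, therefore, $\|h_x\|_\infty$ is at most $\chi$ times the $\ell_1$ norm of its last two blocks. These norms add up by sign consistency, which proves the second claim.

Finally, $x$ is a vertex, so the stacked columns in its support are linearly independent. The columns of one type span a space of dimension at most $m+1$. Q.E.D.
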